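# Fundamental Limits of Switched System Stabilization with Application to Networked Control Under Jamming Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much jamming a discrete-time linear plant can tolerate. The controller may be any deterministic causal map, the actuator applies zero input after a loss, and the attacker is limited only by the long-run fraction $\rho$ of packets it blocks. For every plant whose state matrix is not nilpotent, finite-time stabilization is possible if and only if $\rho$ is below an explicit rational number. The same holds for stabilization at arbitrarily fast rates. This number equals $\min\{1,m/n\}$ for almost every plant with $n$ states and $m$ inputs, and one static linear gain works for all smaller $\rho$. Applied to the unstable part of the plant, the formula gives the exact threshold for asymptotic stabilization when all unstable eigenvalues exceed $\sqrt2$ in modulus. For every plant and every $\rho$, we determine the optimal per-step decay factor to within a factor of $\sqrt2$. The converse bounds come from a general result on switched linear control systems whose mode frequencies are constrained on all long windows. We characterize their optimal decay rate exactly by one-step Lyapunov norms along a chain of subspaces.

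## I. Introduction

A jammed control loop alternates between closed-loop and open-loop operation at times chosen by an adversary. The operator rarely knows the adversary's strategy, but may know a bound on the fraction of blocked transmissions. Stability conditions in terms of this fraction were obtained by De Persis and Tesi [3] and by Cetinkaya, Ishii, and Hayakawa [2]. Feng and Tesi [4] showed how an actuator buffer improves the guaranteed fraction.

In [1], Cetinkaya, Ishii, and Hayakawa placed the problem in the framework of switched systems with bounds on the long-run activity of each mode. They gave linear programs that certify the stability of a given closed loop, and left the stabilization problem for future work. Conditions of this kind show that a particular controller survives a particular level of attack. They do not say whether another controller could survive more.

Limits that apply to all controllers are known under other switching models. For random losses, the mean-square threshold of a single-input plant is governed by its unstable eigenvalues [5], [6]. For losses generated by an automaton, controllability is decidable when the input may depend on the entire loss sequence [7]. For arbitrary switching, Hu, Shen, and Lee [8] describe the best decay rate through norms. Picchiotti, Alves Lima, and Girard [9] recently proved, again for arbitrary switching, that arbitrarily fast stabilization is equivalent to fixed-time stabilization. Arbitrary switching includes permanent jamming, so these last two results give no tolerable jamming ratio for an unstable plant.

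In this paper, we determine limits under frequency constraints. For a plant $(A,B)$ that receives zero input when jammed, the relevant quantity is

$$
\min_U\ \frac{\text{rank of }B\text{ modulo }U}{n-\dim U},
$$

where $U$ ranges over the proper $A$-invariant subspaces that contain the modes we are willing to leave uncontrolled. Our results are as follows.

1. If only the nilpotent modes are left uncontrolled, this minimum is the exact jamming threshold for finite-time and for arbitrarily fast stabilization (Corollary 4.3).
2. If the stable modes are left uncontrolled, it is the exact threshold for asymptotic stabilization, provided all unstable eigenvalues exceed $\sqrt2$ in modulus (Corollary 4.4). For stabilizable single-input plants without unit-circle eigenvalues, a large enough product of the unstable eigenvalues suffices. The constant $\sqrt2$ cannot be lowered below $4/3$.
3. For every plant and jamming ratio, a static linear gain comes within a factor of $\sqrt2$ of the best per-step decay factor of any causal controller (Theorem 4.2).
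4. For every switched linear control system, the one-step test of [1] becomes exact once it is optimized over norms, inputs, and block triangularizations (Theorem 3.5). Exactness holds when the frequency bounds apply on all long windows, with arbitrarily small slack. Under the long-run model of [1], we obtain two-sided bounds.

Several known ideas enter the proofs. Our subspace recursion is a weighted version of the recursion in [9], with levels that act like the credits of an energy game [10]. Norms are built by dynamic programming, as in [8], [11]. We combine attack strategies by Blackwell's approachability argument [12]. The choice of a subspace with least ratio follows the slope argument of Harder and Narasimhan [13].

Section II introduces the switched system and the certificates. Section III constructs destabilizing mode signals and obtains the optimal rate. Section IV treats jamming attacks, Section V gives examples, and Section VI concludes.

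We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $H(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$. We use the conventions $\ln0=-\infty$ and $0^0=1$. The letter $C$ denotes positive constants that may change from line to line. An eigenvalue is *unstable* if its modulus is at least one.

## II. Switched System Stabilization

### A. Switched System Dynamics

Consider

$$
x(t+1)=A_{r(t)}x(t)+B_{r(t)}u(t),\qquad r(t)\in\{1,\dots,M\},\tag{1}
$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. A *controller* determines $u(t)$ as an arbitrary function of $t$, $x(0)$, and $r(0),\dots,r(t-1)$. It therefore knows the current state and the whole past, but not the current mode. The conclusion of [1] raises the case where the controller is told which group of modes contains $r(t)$. This case is included: give each group its own block of inputs.

Let $c(t,k)\in\mathbb R^M$ count the occurrences of each mode among $r(t),\dots,r(t+k-1)$. Fix a nonempty compact convex set $\mathcal P$ of probability vectors, and put

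$$
\sigma(w)=\max_{p\in\mathcal P}w^{\mathrm T}p .
$$

We use two classes of mode signals.

- The *long-run class* $\mathcal L$ consists of the signals with $\operatorname{dist}(c(0,k),k\mathcal P)=o(k)$.
- The *window class* $\mathcal W_\varepsilon$ consists of the signals for which some $\kappa$ satisfies $\operatorname{dist}(c(t,k),k\mathcal P)\le\kappa+\varepsilon k$ for all $t,k$.

When $\mathcal P$ is given by lower and upper bounds on its coordinates, the activity assumption of [1] says that $r\in\mathcal L$ almost surely. The window class is a multi-mode form of the duration constraint in [3].

The optimal exponent against a class $\mathcal S$ is

$$
\Lambda(\mathcal S)=\inf_{\text{controllers}}\ \sup_{x(0),\,r\in\mathcal S}\ \limsup_{t\to\infty}\frac1t\ln\|x(t)\|.
$$

We set $\Lambda_{\rm L}=\Lambda(\mathcal L)$ and $\Lambda_{\rm W}=\lim_{\varepsilon\downarrow0}\Lambda(\mathcal W_\varepsilon)$.

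### B. Lyapunov Certificates

A subspace $V$ is *controlled invariant* if each $x\in V$ has an input $u$ with $A_sx+B_su\in V$ for all $s$.

**Definition 2.1.** Let $U\subsetneq V$ be controlled invariant. A *certificate* for $(U,V)$ consists of a seminorm $\nu$ on $V$ with kernel $U$ and a vector $\gamma\in\mathbb R^M$, such that each $x\in V$ has an input $u$ with

$$
A_sx+B_su\in V,\qquad \nu(A_sx+B_su)\le e^{\gamma_s}\nu(x)\qquad\text{for all }s.\tag{2}
$$

Let $J(U,V)$ be the infimum of $\sigma(\gamma)$ over all certificates. Define

$$
J^*=\inf\ \max_i J(V_{i-1},V_i),
$$

where the infimum is over all chains $\{0\}=V_0\subsetneq\dots\subsetneq V_\ell=\mathbb R^n$ of controlled invariant subspaces.

For a system without inputs and the pair $(\{0\},\mathbb R^n)$, the number $\sigma(\gamma)$ is the value of the one-step linear program of [1].

We use three facts from finite-dimensional linear algebra.

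- A seminorm is comparable to the distance from its kernel.
- If $\psi(x,u)$ is a seminorm, then $\min_u\psi(x,u)$ is attained and is a seminorm in $x$.
- Call $u$ *reduced modulo $U$* if it is orthogonal to $\{v:B_sv\in U\text{ for all }s\}$. Any input can be made reduced without changing the successors $A_sx+B_su$ modulo $U$. Reduced inputs satisfy $\|u\|\le C\max_s\operatorname{dist}(B_su,U)$.

**Lemma 2.2.** We have $\Lambda_{\rm W}\le J^*$ and $\Lambda_{\rm L}\le J(\{0\},\mathbb R^n)$. Static state feedback suffices for both bounds.

*Proof.* Take a chain with certificates $(\nu_i,\gamma^i)$. Write $x=\sum_i x_i$, where $x_i$ lies in a fixed complement of $V_{i-1}$ in $V_i$. For each $x_i$, choose an input $u_i$ that satisfies (2) and is reduced modulo $V_{i-1}$. Then $\|u_i\|\le C\|x_i\|$.

Apply $u=\sum_i u_i$. Since $A_sx_j+B_su_j\in V_j$,

$$
\nu_i(x_i(t+1))\le e^{\gamma^i_{r(t)}}\nu_i(x_i(t))+C\sum_{j>i}\nu_j(x_j(t)).\tag{3}
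$$

Let $\alpha=\max_i\big(\sigma(\gamma^i)+\varepsilon\|\gamma^i\|\big)$. For $r\in\mathcal W_\varepsilon$, the product of the factors $e^{\gamma^i_{r(t)}}$ over any window of length $k$ is at most a constant times $e^{\alpha k}$. Downward induction on $i$ in (3) bounds $\|x(t)\|$ by a polynomial in $t$ times $e^{\alpha t}$. Letting $\varepsilon\downarrow0$ proves the first claim.

For a chain with one link, the sum in (3) is absent. The second claim then follows from $\gamma^{\mathrm T}c(0,k)\le k\sigma(\gamma)+o(k)$ for $r\in\mathcal L$. ∎

## III. Optimal Decay Rate via Destabilizing Switching Rules

A *switching rule* selects $r(t)$ from the history, including $x(t)$ and $u(t)$. Once a controller and an initial state are fixed, a rule produces an ordinary mode sequence. In this section we show that the absence of certificates yields a rule that defeats every controller.

### A. Weighted Chains of Subspaces

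**Lemma 3.1.** Let $U$ be controlled invariant, let $z\in\mathbb Z^M$, and let $q\ge\max\{1,\max_s|z_s|\}$ be an integer. Put $N=2q(n+1)+1$. There is a nondecreasing family of subspaces $(F_j)_{j\in\mathbb Z}$, with $F_j=U$ for $j\le0$ and $F_j=\mathbb R^n$ for $j>N$, such that

$$
F_j=\{x:\ \exists u\ \ \forall s,\ \ A_sx+B_su\in F_{j+z_s}\},\qquad 1\le j\le N.\tag{4}
$$

Moreover, $F_{j_0-q}=F_{j_0+q}$ for some $j_0\in\{1,\dots,N\}$, and $V=F_{j_0}$ is controlled invariant.

*Proof.* Start with $F_j=U$ for $j\le0$ and $F_j=\mathbb R^n$ for $j\ge1$. Repeatedly replace $F_1,\dots,F_N$, simultaneously, by the right-hand sides of (4). Every iterate is nondecreasing in $j$, and its members contain $U$ because $U$ is controlled invariant. The update is monotone and its first application enlarges no subspace. The iterates therefore decrease, and they become stationary within $nN$ rounds.

The dimension of $F_j$ cannot increase on all $n+1$ intervals $[1+2qi,\,1+2q(i+1)]$, $0\le i\le n$. Let $j_0$ be the midpoint of an interval on which it is constant. Equation (4) at $j_0$ shows that $V$ is controlled invariant. ∎

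### B. Two Types of Switching Rules

The next two lemmas and Proposition 3.4 use the following hypothesis.

**Assumption 3.1.** The subspace $U\ne\mathbb R^n$ is controlled invariant, $\alpha\in\mathbb R$, and $J(U,V)\ge\alpha$ for every controlled invariant $V\supsetneq U$.

Write $d(x)=\operatorname{dist}(x,U)$. All bounds below hold for every $x(0)\notin U$ and every choice of inputs, with constants independent of both.

The first type of rule respects one frequency constraint and keeps the state from collapsing.

**Lemma 3.2.** For each $z\in\mathbb Z^M$ with $\sigma(z)<0$, there is a rule such that, for all $k$,

$$
z^{\mathrm T}c(0,k)\le C,\qquad d(x(k))\ge e^{-Ck}d(x(0)).
$$

*Proof.* Apply Lemma 3.1. We first show that $V=U$. Suppose otherwise. Choose a basis $(v_i)$ of $V$ modulo $U$ adapted to the family, and let $j_i\le j_0$ be the first index with $v_i\in F_{j_i}$. By (4), there are inputs $u_i$ with

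$$
A_sv_i+B_su_i\in F_{j_i+z_s}\subseteq V .
$$

For $R\ge1$, define

$$
\nu\Big(x_U+\sum_i a_iv_i\Big)=\sum_iR^{j_i}|a_i|,\qquad x_U\in U .
$$

Then $\nu(A_sv_i+B_su_i)\le CR^{z_s}\nu(v_i)$, with $C$ independent of $R$. Linear combinations of the $u_i$, together with an input that keeps $x_U$ in $U$, give a certificate with $\gamma_s=\ln C+z_s\ln R$. Its value $\ln C+\sigma(z)\ln R$ tends to $-\infty$ as $R\to\infty$. This contradicts Assumption 3.1, so $F_{j_0}=U$.

For $j_0\le j\le N$, the seminorm

$$
x\mapsto\min_u\max_s\operatorname{dist}(A_sx+B_su,F_{j+z_s})
$$

has kernel $F_j$, by (4). It is therefore at least $\delta\operatorname{dist}(x,F_j)$ for some $\delta\in(0,1)$ independent of $j$.

The rule maintains a level, starting from $j(0)=j_0$. At level $j$ it selects a mode $s$ that maximizes $\operatorname{dist}(A_sx+B_su,F_{j+z_s})$, and it moves to level $\max\{j_0,j+z_s\}$. The subspace at the new level is $F_{j+z_s}$, because the family is constant on $[j_0-q,j_0]$. By induction,

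$$
d(x(k))\ge\operatorname{dist}(x(k),F_{j(k)})\ge\delta^kd(x(0))>0 .
$$

In particular $F_{j(k)}\neq\mathbb R^n$, so $j(k)\le N$ and the rule remains defined. Finally, $z^{\mathrm T}c(0,k)\le j(k)-j_0\le N$. ∎

The second type of rule guarantees a prescribed growth for each mode it uses, but ignores the frequency constraints.

**Lemma 3.3.** For each $\gamma\in\mathbb R^M$ with $\sigma(\gamma)<\alpha$, there is a rule such that, for all $k$,

$$
\ln d(x(k))\ge\ln d(x(0))+\gamma^{\mathrm T}c(0,k)-C .
$$

*Proof.* Put $\nu_0=d$ and

$$
\nu_{i+1}(x)=\max\Big\{d(x),\ \min_u\max_se^{-\gamma_s}\nu_i(A_sx+B_su)\Big\}.\tag{5}
$$

This is a nondecreasing sequence of seminorms with kernel $U$. Let $\nu_\infty=\sup_i\nu_i$, and let $V\supseteq U$ be the subspace on which $\nu_\infty$ is finite.

Fix $x\in V$, and choose minimizers $u_i$ in (5) that are reduced modulo $U$. For $i'\le i$,

$$
\nu_{i'}(A_sx+B_su_i)\le e^{\gamma_s}\nu_\infty(x).
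$$

The case $i'=0$ shows that $(u_i)$ is bounded. Any limit point $u$ satisfies $\nu_\infty(A_sx+B_su)\le e^{\gamma_s}\nu_\infty(x)$ for all $s$. Hence $V$ is controlled invariant. If $V\ne U$, then $(\nu_\infty,\gamma)$ is a certificate for $(U,V)$, contrary to Assumption 3.1. Thus $V=U$.

The increasing open sets $\{\nu_i>2\}$ now cover the unit sphere of $U^\perp$. By compactness, $\nu_i\ge2d$ for some $i$. For $x\notin U$ we have $\nu_{i+1}(x)\ge\nu_i(x)>d(x)$, so the maximum in (5) is attained by its second term. Consequently, for every $u$ there is a mode $s$ with

$$
\nu_i(A_sx+B_su)\ge e^{\gamma_s}\nu_i(x).
$$

The rule selects such a mode. The claim follows because $\nu_i$ is comparable to $d$. ∎

### C. The Optimal Rate

We now combine the two types of rules. The attacker records its accumulated deviation from the constraints and treats this deviation as a price on the modes.

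**Proposition 3.4.** Under Assumption 3.1, the following hold.

(a) For each $\varepsilon\in(0,1]$ there is a rule such that, for all $t,k$,

$$
\operatorname{dist}(c(t,k),k\mathcal P)\le C+\varepsilon k,\qquad
\ln d(x(k))\ge\ln d(x(0))+(\alpha-\varepsilon)k-C .
$$

(b) There is a rule for which $r\in\mathcal L$ and $\liminf_{k\to\infty} k^{-1}\ln d(x(k))\ge\alpha$.

*Proof.* (a) Put $\eta=\varepsilon/4$. Divide time into blocks of length $T$, to be chosen last. For block $i\ge0$, let

$$
f_i=\frac{c(iT,T)}{T},\qquad y_i=\frac1T\ln\frac{d(x((i+1)T))}{d(x(iT))}.
$$

Starting from $D_0=0$, choose $p_i\in\mathcal P$ with $D_i^{\mathrm T}p_i=\sigma(D_i)$, and set

$$
\delta_i=f_i-p_i-2\eta\frac{D_i}{\|D_i\|},\qquad D_{i+1}=D_i+\delta_i .
$$

The last term of $\delta_i$ is omitted when $D_i=0$. We have $\|\delta_i\|\le\sqrt2+2\eta\le2$, so

$$
\|D_{i+1}\|^2\le\|D_i\|^2+2D_i^{\mathrm T}\delta_i+4,\qquad
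D_i^{\mathrm T}\delta_i=D_i^{\mathrm T}f_i-\sigma(D_i)-2\eta\|D_i\|.\tag{6}
$$

The rule used in block $i$ depends on whether $\|D_i\|$ exceeds a threshold $R$.

*Blocks with $\|D_i\|>R$.* For a unit vector $w$, put $\hat w=w-(\sigma(w)+\eta/2)\mathbf 1$. Approximate each $\hat w$ within $\eta/4$ in the maximum norm by a member of a fixed finite set of rational vectors. Each approximant $z$ has $\sigma(z)\le-\eta/4$, so Lemma 3.2 applies to a positive integer multiple of it.

Use the rule belonging to $w=D_i/\|D_i\|$. For large $T$, it ensures $z^{\mathrm T}f_i\le\eta/4$ and hence $w^{\mathrm T}f_i\le\sigma(w)+\eta$. Therefore

$$
D_i^{\mathrm T}\delta_i\le-\eta\|D_i\|,\qquad y_i\ge-C_0,
$$

where $C_0$ does not depend on $R$ or $T$. Fix $R\ge\max\{2/\eta,(\alpha+C_0)/\eta^2\}$. In these blocks we then have $\|D_{i+1}\|\le\|D_i\|$ and $y_i\ge\alpha+\eta D_i^{\mathrm T}\delta_i$.

*Blocks with $\|D_i\|\le R$.* The vector

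$$
\hat\gamma=\eta D_i+(\alpha-\eta-\eta\sigma(D_i))\mathbf 1
$$

lies in a fixed bounded set and has $\sigma(\hat\gamma)=\alpha-\eta$. Approximate it within $\eta/2$ in the maximum norm by a member $\gamma$ of a fixed finite set. Then $\sigma(\gamma)<\alpha$, and we use the rule of Lemma 3.3 for $\gamma$. For large $T$,

$$
y_i\ge\hat\gamma^{\mathrm T}f_i-\eta\ge\alpha-2\eta+\eta D_i^{\mathrm T}\delta_i .\tag{7}
$$

Only finitely many rules occur, so one value of $T$ works for all of them. Inequality (7) holds in blocks of both types, and $\|D_i\|\le R+2$ for all $i$.

Summing the first relation in (6) gives $\sum_{i<I}D_i^{\mathrm T}\delta_i\ge-2I$. Hence $\sum_{i<I}y_i\ge(\alpha-4\eta)I$. Moreover, over any $I$ consecutive blocks,

$$
\Big\|\sum_i(f_i-p_i)\Big\|\le2(R+2)+2\eta I .
$$

Since $\mathcal P$ is convex, these two estimates prove (a) at block boundaries. By Lemmas 3.2 and 3.3, incomplete blocks change only the constant.

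(b) Let $C_i$ be the constant in (a) for $\varepsilon=1/i$. Run the corresponding rules in succession, the $i$th for $T_i\ge i(C_1+\dots+C_{i+1})$ steps. At a time $k$ in phase $i+1$, the accumulated constants total at most $k/i$. The accumulated terms proportional to $\varepsilon$ are also $o(k)$. Adding the bounds in (a) over the phases proves (b). ∎

**Theorem 3.5.** For every system (1) and every $\mathcal P$,

$$
\Lambda_{\rm W}=J^*\le\Lambda_{\rm L}\le J(\{0\},\mathbb R^n).
$$

*Proof.* The upper bounds are Lemma 2.2. For the lower bounds, let $\alpha\le J^*$ be real. Consider the chains of controlled invariant subspaces that start at $\{0\}$ and have $J(V_{i-1},V_i)<\alpha$ on every link, including the chain with no links. Choose one whose last member $U$ has the largest dimension. Then $U\neq\mathbb R^n$, and maximality gives Assumption 3.1. Proposition 3.4 yields $\Lambda(\mathcal W_\varepsilon)\ge\alpha-\varepsilon$ and $\Lambda_{\rm L}\ge\alpha$. ∎

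Thus memory in the controller cannot improve $\Lambda_{\rm W}$. If the only controlled invariant subspaces are $\{0\}$ and $\mathbb R^n$, all four quantities coincide.

**Remark 3.6.** The rules respond to arbitrary inputs. The lower bounds therefore also apply to randomized controllers, provided the attacker observes $x(t)$ and $u(t)$. We make no claim about randomized controllers facing an attacker without these observations.

## IV. Application to Networked Control Under Jamming Attacks

### A. Control over a Jammed Link

Following [1], consider

$$
x(t+1)=Ax(t)+(1-l(t))Bu(t),\tag{8}
$$

where $l(t)=1$ indicates a blocked packet and $l(t)=0$ a received one. For $\rho\in[0,1]$, a *$\rho$-attack* is a sequence with

$$
\limsup_{k\to\infty}\frac1k\sum_{t<k}l(t)\le\rho .
$$

This is (1) with $r=l+1$, $A_1=A_2=A$, $B_1=B$, $B_2=0$, and $\mathcal P=\{(1-p,p):0\le p\le\rho\}$. The $\rho$-attacks form the class $\mathcal L$. The controlled invariant subspaces are exactly the $A$-invariant ones.

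Let $\mathcal B=\operatorname{im}B$. For invariant subspaces $U\subsetneq V$, define

$$
\theta(U,V)=\frac{\dim(\mathcal B\cap V)-\dim(\mathcal B\cap U)}{\dim V-\dim U},\qquad\theta(U)=\theta(U,\mathbb R^n).
$$

So $\theta(U)$ is the number of inputs per state in the quotient plant on $\mathbb R^n/U$. For an invariant subspace $S\ne\mathbb R^n$, put

$$
\mu(S)=\min\{\theta(U):\ S\subseteq U\ne\mathbb R^n,\ AU\subseteq U\}.
$$

We first show that a single linear gain tolerates every ratio below $\mu(S)$.

**Proposition 4.1.** Suppose that $A$ is invertible on $\mathbb R^n/S$. There is a gain $K$ with $KS=\{0\}$ such that, under $u=Kx$, we have $x(t+k)\in S$ whenever

$$
\sum_{i=t}^{t+k-1}l(i)\le\mu(S)k-2n-4 .
$$

*Proof.* After passing to the quotient, we may assume that $S=\{0\}$ and $A$ is invertible. The claim is vacuous if $\mu(S)=0$. Otherwise write $\mu(S)=a/q$ with positive integers $a,q$, and put $b=q-a$.

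Apply Lemma 3.1 with $U=\{0\}$ and $z=(-a,b)$. For $1\le j\le N$, equation (4) reads

$$
AF_j=(F_{j-a}+\mathcal B)\cap F_{j+b}=F_{j-a}+(\mathcal B\cap F_{j+b}).
$$

Put $n_j=\dim F_j$, $m_j=\dim(\mathcal B\cap F_j)$, and $\bar m=\dim\mathcal B$. Taking dimensions gives

$$
n_j-n_{j-a}=m_{j+b}-m_{j-a}.
$$

Sum this identity over $j_0<j\le N$. The family equals $V$ on $[j_0-q,j_0+q]$ and equals $\mathbb R^n$ beyond $N$, so

$$
\sum_{j=N-a+1}^{N}(n_j-m_j)=a(n-\bar m)+\big[q(\bar m-m_{j_0})-a(n-n_{j_0})\big].\tag{9}
$$

The bracket is nonnegative, because either $V=\mathbb R^n$ or $\theta(V)\ge a/q$. On the other hand, each of the $a$ terms on the left equals $\dim(F_j+\mathcal B)-\bar m$, which is at most $n-\bar m$. Hence

$$
F_{N-a+1}+\mathcal B=\mathbb R^n.\tag{10}
$$

It follows that $AF_j\subseteq(F_{j-a}+\mathcal B)\cap F_{j+b}$ holds for $j>N$ as well. It holds trivially for $j\le0$.

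Choose a basis adapted to the family. For a basis vector $v$ that first appears in $F_j$, define $Kv$ so that $Av+BKv\in F_{j-a}$. Then

$$
(A+BK)F_j\subseteq F_{j-a},\qquad AF_j\subseteq F_{j+b}\qquad\text{for all }j .
$$

Every state lies in $F_{N+1}$. After $k$ steps with $L$ losses, it lies in $F_{N+1-ak+qL}$. This subspace is zero when $L\le ak/q-(N+1)/q$, and $(N+1)/q\le2n+4$. ∎

Let $\lambda_{\min}(U)$ be the smallest modulus of an eigenvalue of $A$ on $\mathbb R^n/U$. Define

$$
\zeta(\rho)=\max\{\lambda_{\min}(U):\ U\ne\mathbb R^n\text{ invariant},\ \theta(U)\le\rho\},
$$

with $\zeta(\rho)=0$ if there is no such $U$. Thus $\zeta(\rho)$ is zero or the modulus of an eigenvalue of $A$.

**Theorem 4.2.** For every plant (8) and every $\rho\in[0,1]$,

$$
\ln\zeta(\rho)-\tfrac12H(\rho)\le\Lambda_{\rm W}\le\Lambda_{\rm L}\le\ln\zeta(\rho).
$$

The upper bound is achieved by a static linear gain. In particular, the optimal per-step decay factor $e^{\Lambda_{\rm L}}$ lies in $[\zeta(\rho)/\sqrt2,\ \zeta(\rho)]$.

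*Proof.* The middle inequality is part of Theorem 3.5.

For the upper bound, let $S$ be the spectral subspace of the eigenvalues of modulus at most $\zeta(\rho)$. If $S=\mathbb R^n$, take $K=0$. Otherwise, every proper invariant $U\supseteq S$ has $\lambda_{\min}(U)>\zeta(\rho)$, and hence $\theta(U)>\rho$. Thus $\mu(S)>\rho$. Under the gain of Proposition 4.1, the state enters $S$ in finite time for every $\rho$-attack. From then on it obeys $x(t+1)=Ax(t)$ in $S$.

For the lower bound, assume $\zeta(\rho)>0$. Among the proper invariant subspaces with $\lambda_{\min}(U)\ge\zeta(\rho)$, choose $U$ with least $\theta(U)$. Then $\theta(U)\le\rho$.

Let $V\supsetneq U$ be invariant. If $V\neq\mathbb R^n$, then $\lambda_{\min}(V)\ge\zeta(\rho)$, so $\theta(V)\ge\theta(U)$. Since $\theta(U)$ is a weighted mean of $\theta(U,V)$ and $\theta(V)$, we obtain $\theta(U,V)\le\rho$. This also holds for $V=\mathbb R^n$. All eigenvalues of $A$ on $V/U$ have modulus at least $\zeta(\rho)$, so Lemma A.1 in the Appendix gives

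$$
J(U,V)\ge\ln\zeta(\rho)-\tfrac12H(\rho).
$$

Proposition 3.4 now yields the lower bound. The last assertion follows from $H(\rho)\le\ln2$. ∎

The two bounds are finite or infinite together. This gives an exact threshold with no condition on the size of the eigenvalues.

**Corollary 4.3.** Let $A$ be non-nilpotent, and put $\mu_0=\mu(\ker A^n)$. The following are equivalent:

1. $\rho<\mu_0$.
2. Some static linear gain brings every initial state to zero in finite time under every $\rho$-attack.
3. Some controller does so.
4. Arbitrarily fast exponential decay is attainable against $\rho$-attacks, that is, $\Lambda_{\rm L}=-\infty$.

The gain in 2 can be chosen independently of $\rho$.

*Proof.* Proposition 4.1 with $S=\ker A^n$ gives $1\Rightarrow2$, with one gain for all $\rho<\mu_0$. The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow4$ follows by setting the input to zero once the state is zero. If $\rho\ge\mu_0$, then $\zeta(\rho)>0$, and Theorem 4.2 excludes 4. ∎

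Next, suppose that $A$ has $n_{\rm u}\ge1$ unstable eigenvalues, counted with multiplicity. Let $S_1$ be its stable subspace, and put $\mu_1=\mu(S_1)$.

**Corollary 4.4.** One static linear gain makes the state converge to zero under all $\rho$-attacks with $\rho<\mu_1$. Conversely, assume one of the following:

(i) Every unstable eigenvalue has modulus greater than $e^{H(\mu_1)/2}$. Modulus greater than $\sqrt2$ always suffices.

(ii) The plant is stabilizable and has one input, $A$ has no eigenvalue on the unit circle, and the product of the moduli of the unstable eigenvalues is at least $\sqrt{e\,n_{\rm u}}$. In this case $\mu_1=1/n_{\rm u}$.

Then for every $\rho\ge\mu_1$ and every controller, some initial state diverges exponentially under some $\rho$-attack.

*Proof.* The first assertion is Proposition 4.1 with $S=S_1$. For the converse, it suffices to take $\rho=\mu_1$. Under (i), we have $\zeta(\mu_1)>e^{H(\mu_1)/2}$, and Theorem 4.2 gives $\Lambda_{\rm L}>0$.

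Under (ii), stabilizability implies $\mathcal B\cap V=\{0\}$ for every proper invariant $V\supseteq S_1$. Hence $\mu_1=\theta(S_1)=1/n_{\rm u}$. If $S_1\subsetneq V\ne\mathbb R^n$, condition (2) forces $Bu=0$. Both $e^{\gamma_1}$ and $e^{\gamma_2}$ are then at least the smallest unstable modulus, which exceeds one.

For $V=\mathbb R^n$, Lemma A.1 gives $J(S_1,\mathbb R^n)>0$, because $n_{\rm u}H(1/n_{\rm u})<\ln(e\,n_{\rm u})$. Thus Assumption 3.1 holds with $U=S_1$ and some $\alpha>0$, and Proposition 3.4(b) applies. ∎

**Remark 4.5.** If $l$ is random and is almost surely a $\rho$-attack with $\rho<\mu_1$, the closed-loop transition matrix tends to zero almost surely. It is therefore almost surely bounded, and the loop is almost surely asymptotically stable in the sense of [1]. The existence of pattern frequencies, assumed there, is not needed.

**Remark 4.6.** The threshold can be found without enumerating invariant subspaces. Run the construction of Proposition 4.1 with a trial fraction $a/q\in(0,1]$, $q\le n$. If $a/q\le\mu(S)$, then (9) gives (10). Conversely, (10) yields a gain that tolerates every $\rho<a/q$ on the quotient, so $a/q\le\mu(S)$ by Corollary 4.3. Given $S$, these tests determine $\mu(S)$ and an optimal gain with polynomially many subspace operations.

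### B. Control with an Actuator Buffer

Suppose that each packet carries $h$ consecutive inputs and overwrites a buffer $v=(v_0,\dots,v_{h-1})$. At each step the actuator applies the first entry, shifts the buffer, and appends a zero. The controller knows the past losses, and so it knows $v$. Taking the difference between the packet and the buffer as the new input, we obtain a system of the form (8) with state $(x,v)$. The case $h=1$ corresponds to Section IV-A.

**Proposition 4.7.** Let $A$ be invertible. The numbers $\mu_0$ and $\mu_1$ of the buffered system equal those of the pair $(A,[B,AB,\dots,A^{h-1}B])$. If the eigenvalues of $A$ are also distinct, then for almost every $B\in\mathbb R^{n\times m}$,

$$
\mu_0=\min\{1,\,hm/n\},\qquad\mu_1=\min\{1,\,hm/n_{\rm u}\},
$$

where the statements on $\mu_1$ assume $n_{\rm u}\ge1$.

*Proof.* If the packet is $(u_0,\dots,u_{h-1})$, the variable $\xi=x+\sum_{i<h}A^{-i-1}Bv_i$ obeys

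$$
\xi(t+1)=A\xi(t)+(1-l(t))\sum_{i<h}A^{-i}B\,(u_i(t)-v_i(t)).
$$

The kernel of $(x,v)\mapsto\xi$ is invariant and has dimension $hm$. It is therefore the nilpotent subspace of the buffered system. The change of coordinates $A^{h-1}$ gives the first claim.

In a complex eigenbasis of $A$, require every set of at most $\min\{n,hm\}$ rows of $[B,\dots,A^{h-1}B]$ to be independent. The matrices $B$ that violate this requirement form an algebraic set. The set is proper: for a cyclic vector $b$, the choice $B=[b,A^hb,\dots,A^{(m-1)h}b]$ gives a Vandermonde matrix up to row scaling and column order. Outside this set, every quotient of dimension $k$ has input rank $\min\{k,hm\}$. The formulas follow. ∎

The guarantees in [4] improve with the buffer length. For these generic plants, Proposition 4.7 gives the exact trade-off for finite-time stabilization: each additional buffered input raises the threshold by $m/n$, until it reaches one.

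## V. Examples

*A) Example 1.* The third example in the arXiv version of [1] has

$$
A=\begin{bmatrix}0&1\\2&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
$$

and the deadbeat gain used there fails at $\rho=1/2$. The eigenvalues are $2$ and $-1$, and $\mu_0=1/2$. For $1/2\le\rho<1$ we have $\zeta(\rho)=1$, so $\Lambda_{\rm L}\le0$.

At $\rho=1/2$, Lemma A.1 gives $J(\{0\},\mathbb R^2)\ge0$. Each eigenline $V$ meets $\mathcal B$ only at zero, so $J(\{0\},V)\ge0$ as well. By Proposition 3.4,

$$
\Lambda_{\rm L}=-\infty\quad(\rho<1/2),\qquad\Lambda_{\rm L}=0\quad(1/2\le\rho<1).
$$

The limit observed in [1] for one gain thus applies to exponential stabilization by any controller.

*B) Example 2.* The choice among deadbeat gains matters. Let $n\ge3$, and let $e_1,\dots,e_n$ be the standard basis. Set $Ae_i=2e_{i+1}$ for $i<n$, $Ae_n=2e_1$, and $B=[e_2,\dots,e_n]$. No nonzero invariant subspace lies in $\mathcal B$, so $\mu_1=1-1/n$. By Corollary 4.4, this is the exact stabilization threshold.

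Consider the two gains for which

$$
(A+BK)x=2x_ne_1,\qquad(A+BK')x=2x_n(e_1+e_{n-1}).
$$

Both reach zero in two steps without jamming. For $K$, use the subspaces $\operatorname{span}\{e_1,\dots,e_j\}$. A loss raises the level by at most one and a reception lowers it by $n-1$, so $K$ tolerates every $\rho<1-1/n$. In contrast,

$$
(A+BK')A(e_1+e_{n-1})=4(e_1+e_{n-1}),
$$

so $K'$ already fails when every second packet is blocked.

*C) Example 3.* Some condition on the eigenvalues is necessary in Corollary 4.4. Let

$$
A=\frac43\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
$$

so that $\mu_1=1/2$. Choose the gain that places the state on the line $x_2=-\frac34x_1$ after each reception. Between receptions $k$ steps apart, the norm is multiplied by

$$
\Big(\frac43\Big)^k\Big|1-\frac{3k}4\Big|\le\Big(\frac43\Big)^k\,\frac{5^{(k-1)/2}}{4}.
$$

Under any $1/2$-attack, the exponent is therefore at most $\ln\frac43+\frac14\ln\frac5{16}<0$. Hence $\sqrt2$ in Corollary 4.4(i) cannot be replaced by any number below $4/3$.

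## VI. Conclusion

We determined the exact jamming threshold for finite-time stabilization of a linear plant, and showed that a static gain is optimal among all deterministic causal controllers. The corresponding formula also settles asymptotic stabilization under the eigenvalue conditions of Corollary 4.4. The converse results rest on an exact description of the optimal decay rate for switched systems under window constraints.

Two questions remain. For weakly unstable plants we have bounds and a variational formula, but no closed form. For general switched systems with nontrivial controlled invariant subspaces, we have only bounded the long-run rate $\Lambda_{\rm L}$ from both sides.

## Appendix

The following estimate is related to Weyl-type eigenvalue inequalities in normed spaces [15]. Its proof applies one step of a modified Riccati map, as in [5], to an extremal ellipsoid, as in [14].

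**Lemma A.1.** Consider (8). Let $U\subsetneq V$ be invariant with $\theta(U,V)\le\rho$. Put $k=\dim(V/U)$, and let $\bar A$ be the map induced by $A$ on $V/U$. Then

$$
J(U,V)\ge\frac1k\ln|\det\bar A|-\frac12H(\rho).
$$

*Proof.* Write $\theta=\theta(U,V)$. The image $\bar{\mathcal B}$ of $\mathcal B\cap V$ in $V/U$ has dimension $k\theta$. In (2), the input must satisfy $Bu\in V$. A certificate therefore gives a norm $\nu$ on $V/U$ with

$$
\min_{v\in\bar{\mathcal B}}\nu(\bar Ax+v)\le e^{\gamma_1}\nu(x),\qquad\nu(\bar Ax)\le e^{\gamma_2}\nu(x).
$$

Among the positive semidefinite matrices $Q$ with $x^{\mathrm T}Qx\le\nu(x)^2$ for all $x$, choose one of largest determinant. It is positive definite, so we may choose coordinates in which it is the identity.

Let $\Pi$ be the orthogonal projection with kernel $\bar{\mathcal B}$. Since $\|\cdot\|\le\nu$,

$$
\|\Pi\bar Ax\|\le e^{\gamma_1}\nu(x),\qquad\|\bar Ax\|\le e^{\gamma_2}\nu(x).
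$$

Put $\beta_1=(1-\rho)e^{-2\gamma_1}$ and $\beta_2=\rho e^{-2\gamma_2}$. The matrix $Q'=\bar A^{\mathrm T}(\beta_1\Pi+\beta_2I)\bar A$ then also satisfies $x^{\mathrm T}Q'x\le\nu(x)^2$. By maximality and $\theta\le\rho$,

$$
1\ge\det Q'=(\det\bar A)^2\,\beta_2^{k\theta}(\beta_1+\beta_2)^{k(1-\theta)}\ge(\det\bar A)^2\,\beta_2^{k\rho}\beta_1^{k(1-\rho)} .
$$

Taking logarithms gives

$$
(1-\rho)\gamma_1+\rho\gamma_2\ge\frac1k\ln|\det\bar A|-\frac12H(\rho).
$$

The left-hand side is at most $\sigma(\gamma)$, which proves the lemma. ∎
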